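# How Far Can a Pilot See? The Quadratic Horizon of AUROC Extrapolation in Budgeted Audits

Claude

*Autonomous unpublished manuscript*

## Abstract

A budgeted audit of an LLM gateway measures AUROC on episodes of $1,\dots,k$ queries, extrapolates, and commits to a query count. We determine how much such a pilot can know. For the log-odds score, log-linear extrapolation never overestimates the error, and it can return a budget of order $\sqrt N$ when $N$ queries are needed. We give an explicit rule that never under-budgets and, at a fixed target, spends $O(N\max\{1,N/H\})$ queries. The *horizon* $H$ equals $k^2$ for an exact pilot and has order $k\min\{k,\log(1/\eta)\}$ at relative accuracy $\eta$. This cost is minimax optimal up to absolute constants. In particular, for every $N\gtrsim k^2$, some reference has two substitutes with exactly the same pilot and budgets of order $N$ and $N^2/k^2$. The main tool is a realization theorem that builds testing problems with prescribed perturbations of their AUROC curve. It also shows that the best forecast of $\mathrm{AUROC}(m)$ from an exact pilot has worst-case error $e^{-(1+o(1))k^2/m}$ when $\sqrt{m\log m}\ll k\ll m$.

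## 1 Introduction

A client who suspects a gateway of serving a cheaper model pays for every query spent checking. The IRIS audit of Zhang, Zhang and Qin (2026) quotes this cost in advance. Its pilot measures AUROC on episodes of $m\le4$ queries, fits a line to $\log(1-\mathrm{AUROC}(m))$, and reads off where the line meets the target. The authors report that the extrapolation tends to be optimistic. Their confidence-bound corrections reach a $0.99$ target in 67–72% of cases, and they leave a coverage guarantee open.

This raises three questions: (i) whether optimism would persist without sampling error; (ii) whether another extrapolation can be guaranteed; and (iii) how far *any* extrapolation can reach, and what it must pay further out. We answer them for the pairwise log-odds score, which maximizes AUROC at every episode length.

**Contributions.**

- **Optimism is structural.** On population values, the fitted line never lies above the true error curve beyond the pilot (Corollary 1).
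- **An optimal safe budget.** A Fejér-weighted combination of the pilot values certifies a sufficient budget. Its overshoot is minimax optimal for every pilot length, accuracy and separation (Theorem 1).
- **Exact twins.** Two substitutes can have identical pilots and quadratically different budgets, even with bounded likelihood ratios (Theorem 2).
- **A realization theorem.** Rank-error curves are moment sequences. Conversely, they fill a polynomially scaled copy of the whole moment body, which yields the sharp forecasting exponent (Theorem 3).

## 2 Related Work

**Audit budgets.** Other recent auditors analyze token efficiency (Chauvin et al. 2026) or measure power against the request budget (Miao et al. 2026). When both response laws are known, sample complexity is characterized by Hellinger-type divergences (see Pensia, Jog and Loh 2024). Our question is what remains when only $k$ AUROC values are known.

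**Structure of the optimal AUROC.** Barrett, Abbey and Clarkson (1998) express the optimal AUROC as a Fourier integral. Identity (1) below is their formula applied to a product law. Chen et al. (2021) use Bochner's theorem to prove that the optimal AUROC is submodular in conditionally independent features, which gives concavity in $m$. These are necessary conditions on AUROC curves. We know of no earlier converse.

**Extrapolating moment sequences.** Newman and Rivlin (1976) showed that degree about $\sqrt m$ suffices to approximate $x^m$. The upper bound in Theorem 3(b) is their truncation. Brown and Grabovsky (2024) determine how accurately a noisy completely monotone function can be extrapolated, and a logarithmic horizon appears in species prediction (Orlitsky, Suresh and Wu 2016). Moment representations also govern many-class accuracy (Zheng, Achanta and Benjamini 2018) and pass@$k$ (Singh and Singh 2026).

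Lower bounds for moment problems typically choose a mixing law freely, often with atoms at Chebyshev nodes (Kong and Valiant 2017). That freedom is absent here. The mixing law in (1) has connected support and comes from the Fourier transform of a positive measure. Matching moments under these constraints is our main technical step.

## 3 Problem Formulation

A reference $P$ and a substitute $R\ne P$ are laws on a finite response alphabet. Dilution at a specified rate $\epsilon$ is covered by replacing $R$ with $(1-\epsilon)P+\epsilon R$.

**Observation model.** An episode consists of $m$ independent responses and is scored by the sum of $\ell=\log(R/P)$. Let $\mathrm{AUROC}(m)$ be the probability that an $R$-episode outscores an independent $P$-episode, with half credit for ties. Define the *gain*, the *budget* and the *separation* by

$$
G_m=2\,\mathrm{AUROC}(m)-1,\qquad N=\min\{m:\mathrm{AUROC}(m)\ge1-\delta\},\qquad \theta=1-\Big(\sum_y\sqrt{P(y)R(y)}\Big)^2 .
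$$

Throughout, $0<\delta\le1/8$ and logarithms are natural. The letters $c,C$ and the symbol $\asymp$ involve only absolute positive constants.

A Bayes classifier supplies $\ell$, up to an additive constant, as a difference of two log-posteriors. An imperfect score is covered once it is recalibrated to its own log-odds, with $P,R$ then denoting the score laws. Counts of IRIS's binary tells need no recalibration, provided tells are likelier under $R$. Proposition 2 treats IRIS's unmodified multiclass score.

**Pilot.** A pilot of length $k$ is a list of intervals $[G_j^-,G_j^+]\ni G_j$ for $j\le k$. It has *accuracy* $\eta\in[0,1/2]$ if each interval lies within $[(1-\eta)G_j,(1+\eta)G_j]$. Its *horizon* is

$$
H=k\min\{k,\lceil\log(1/\eta)\rceil\},
$$

so $H=k^2$ when $\eta=0$.

**Budgeting goal.** A rule maps a pilot to a query count. It is *safe* if the count is at least $N$ for every pair consistent with the pilot. Given simultaneous $(1-\gamma)$ confidence intervals, a safe rule meets the target with probability at least $1-\gamma$. Our lower bounds concern rules that read only these intervals. They do not restrict other uses of the raw enrollment responses.

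## 4 The Fejér Budget Rule

### 4.1 Rank Error as a Moment Sequence

Let $Z$ be standard Cauchy, and put

$$
\phi(t)=\sum_{y:\,P(y)R(y)>0}\sqrt{P(y)R(y)}\;e^{\mathrm it\ell(y)/2},\qquad W=|\phi(Z)|^2\in[0,1].
$$

**Proposition 1 (Moment representation).** *For every pair,*

$$
1-G_m=\mathbb E\,W^m, \tag{1}
$$

$$
\theta\le1-W\le(1+Z^2)\,\theta. \tag{2}
$$

*Consequently $N\le\lceil\log(1/(2\delta))/\theta\rceil$, and $N\asymp\log(1/\delta)/\theta$ whenever $\theta\le1/4$.*

**Corollary 1 (Log-linear optimism).** *Let $\theta<1$. Let $\hat a-\hat Im$ be the least-squares fit to the exact values of $\log(1-\mathrm{AUROC}(m))$ at two or more points of $\{1,\dots,k\}$. Then*

$$
1-\mathrm{AUROC}(m)\ge e^{\hat a-\hat Im}\qquad(m\ge k).
$$

*The inequality is strict for $m>k$ unless $R/P$ is constant on the common support.*

### 4.2 Plan Construction

By (1), the pilot reveals the mean of every polynomial in $W$ of degree at most $k$. We choose polynomials that separate $W=1$ from nearby values. With $U_n$ the Chebyshev polynomial of the second kind, set

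$$
F_n(w)=\frac{U_n(\sqrt w)^2}{(n+1)^2}=\sum_{j=0}^nc_{n,j}w^j,\qquad D_{n,s}=\mathbb E\,[1-F_n(W^s)]=\sum_{j=1}^nc_{n,j}G_{sj}.
$$

For example, $D_{3,1}=G_1-4G_2+4G_3$. The statistic $D_{n,s}$ uses episodes of length at most $sn$, but has the same order as the gain at length $sn^2$.

> **Algorithm 1: The Fejér rule**
>
> **Input:** intervals $[G_j^-,G_j^+]$ for $j\le k$, and the target $\delta$.
>
> 1. For all $n,s\ge1$ with $ns\le k$, set $\underline D_{n,s}=\max\big\{0,\ \sum_{j=1}^n\min(c_{n,j}G^-_{sj},\,c_{n,j}G^+_{sj})\big\}$.
> 2. Set $\displaystyle\underline\theta=\frac{3\pi^2}{16}\max_{n,s}\frac{\underline D_{n,s}^2}{s\,n(n+2)}$.
> 3. Return $\lceil\log(1/(2\delta))/\underline\theta\rceil$, or $\infty$ if $\underline\theta=0$.

## 5 Pilot Complexity

Proofs are in the supplement.

### 5.1 Budgets

**Theorem 1 (Price of safety).** *Fix $k\ge1$ and $\eta\in[0,1/2]$, and let*

$$
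\mathcal N(t)=\frac{\log(1/\delta)}{t}\,\max\Big\{1,\frac1{Ht}\Big\}.
$$

*(a) The Fejér rule is safe. On any pilot of accuracy $\eta$ from a pair with $\theta\le1/4$, it returns at most $C\mathcal N(\theta)$.*

*(b) For every $t\in(0,1/4]$, some pair with $\theta\asymp t$ has a pilot of accuracy $\eta$ on which every safe rule returns at least $c\,\mathcal N(t)$.*

At a fixed target, the optimal overshoot factor is therefore $\Theta(\max\{1,N/H\})$. To guarantee a constant overshoot, a pilot length of order

$$
\max\Big\{\sqrt N,\ \frac{N}{\log(1/\eta)}\Big\}
$$

is necessary and sufficient. Part (b) comes from the following construction.

**Theorem 2 (Twin substitutes).** *There is an absolute $c_1>0$ with the following property. For all $k\ge1$, $\eta\in[0,1/2]$ and $0<t\le c_1/H$, there are laws $P,R_{\rm fast},R_{\rm slow}$ on a finite alphabet, with $|\ell|\le8$ for both substitutes, such that*

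$$
|G_j^{\rm slow}-G_j^{\rm fast}|\le\eta\,G_j^{\rm fast}\quad(j\le k),\qquad\theta_{\rm fast}\asymp t,\qquad\theta_{\rm slow}\asymp Ht^2 .
$$

At $\eta=0$ the pilots coincide exactly, and the budgets have order $N$ and $N^2/k^2$.

The idea is that both substitutes usually give weak evidence and occasionally give evidence about $k$ times stronger. In a short episode, one such response outweighs all the weak ones, so a ranking barely distinguishes it from a far stronger response. The fast substitute replaces some moderate evidence by strong evidence. A fixed-point correction then cancels the remaining effect on the pilot.

### 5.2 Forecasts

Let $\mathcal A_m$ be the set of vectors $(1-G_j)_{j=1}^m$ over all pairs. Let $\mathcal M_m$ be the set of vectors of the first $m$ moments of probability laws on $[0,1]$. For $k<m$, let $\mathcal E(k,m)$ be the minimax absolute error in predicting $\mathrm{AUROC}(m)$ from an exact pilot of length $k$. Put

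$$
B(k,m)=\mathbb P\big(|\mathrm{Bin}(2m,\tfrac12)-m|>k\big)\le2e^{-k^2/m}.
$$

**Theorem 3 (Realizable curves).**

*(a) For every $m$ there is $a^0\in\mathcal A_m$ such that*

$$
a^0+c\,m^{-4}(\mathcal M_m-\mathcal M_m)\ \subseteq\ \mathcal A_m\ \subseteq\ \mathcal M_m .
$$

*(b) For all $1\le k<m$,*

$$
c\,m^{-4}B(k,m)\le\mathcal E(k,m)\le\tfrac12B(k,m).
$$

*In particular, $\mathcal E(k,m)=e^{-(1+o(1))k^2/m}$ when $\sqrt{m\log m}\ll k\ll m$.*

**Score-design consequences.** The quadratic horizon depends on using pairwise log-odds. IRIS averages $-\log\mathbb P(P\mid y)$, computed over a library of models. For that score the horizon is only linear, even with a perfect classifier.

**Proposition 2 (Library score).** *For every $k$ there are two libraries of the form $\{P,R,R'\}$ with the following property. Score episodes by the mean of $-\log\mathbb P(P\mid y)$, using the exact posterior under a uniform prior. The two $P$-versus-$R$ AUROC curves agree for $m\le k$, but for all $m$ one is at least $1-128(k+1)/m$ and the other is at most $128(k+1)/m$.*

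Reversals of this kind are familiar from sums of dice (Buhler, Graham and Hales 2018).

## 6 Worked Examples

The following values come from closed forms, with an exact pilot, $k=4$ and target AUROC $0.99$. No endpoints were queried. Proposition 1 and the safety proof apply to the Gaussian pair with integrals in place of sums.

| Pair | $G_m$ | True budget | Log-linear fit | Fejér rule |
|---|---|---|---|---|
| Unit Gaussians, shift $0.1$ | $\operatorname{erf}(0.05\sqrt m)$ | 1083 | 191 | about 1950 |
| Rare conclusive responses | $1-0.99^m$ | 390 | 390 | about 8400 |

In the first row the fit has $R^2\approx0.99$, yet its budget achieves only AUROC $0.84$. As the shift tends to zero, the fitted budget grows like $6.35\sqrt N$.

The second row shows that the Fejér rule is not optimal on every instance. An exactly geometric pilot forces $W$ to be constant, and the rule does not exploit this.

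## 7 Conclusion

A short AUROC curve carries information well beyond its last point, and a straight-line fit does not extract it safely. With pairwise log-odds, $k$ exact values determine the budget within a constant factor up to about $k^2$ queries. Beyond that horizon, the worst-case cost of a guarantee is quadratic in the true budget. The sharp constants in Theorem 1 and the polynomial factor in Theorem 3 remain open.

---

# Supplementary Material

## S1 Fejér Bounds

**Lemma 1.** *For $n,s\ge1$ and $w\in[0,1]$,*

$$
\tfrac1{40}\min\{1,sn^2(1-w)\}\ \le\ 1-F_n(w^s)\ \le\ \min\Big\{1,\frac{sn(n+2)}3(1-w)\Big\}.
$$

*Moreover, $\sum_j|c_{n,j}|\le6^n$.*

**Step 1 (upper bound).** Write $w=\cos^2\vartheta$. For independent $a,b$ uniform on $\{0,\dots,n\}$, we have $F_n(w)=\mathbb E\cos(2(a-b)\vartheta)$. Hence

$$
1-F_n(w)=2\,\mathbb E\sin^2((a-b)\vartheta)\le2\,\mathbb E(a-b)^2\sin^2\vartheta=\frac{n(n+2)}3(1-w).
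$$

Now use $F_n\ge0$ and $1-w^s\le s(1-w)$.

**Step 2 (lower bound).** Put $q=n+1$. When $\sin q\vartheta\ne0$, the identity $q^2\csc^2(q\vartheta)=\sum_{j=0}^{q-1}\csc^2(\vartheta+j\pi/q)$ gives

$$
\frac1{F_n(w)}=1+\sin^2\vartheta\sum_{j=1}^{q-1}\csc^2(\vartheta+j\pi/q).
$$

Two of the $q$ points $\vartheta+j\pi/q$ lie within $\pi/q$ of $\pi\mathbb Z$, and the last sum omits only one point. That sum is therefore at least $q^2/\pi^2$. By continuity and $2\pi^2<20$,

$$
1-F_n(w)\ge\tfrac1{20}\min\{1,n^2(1-w)\}\qquad(0\le w\le1).
$$

Apply this at $w^s$ and use $1-w^s\ge\frac12\min\{1,s(1-w)\}$.

**Step 3 (coefficients).** All roots of $F_n$ are real and nonnegative, so $\sum_j|c_{n,j}|=|F_n(-1)|\le|U_n(\mathrm i)|^2$. The three-term recurrence gives $|U_n(\mathrm i)|\le(1+\sqrt2)^n$, and $(1+\sqrt2)^2<6$. ∎

## S2 The Realization Lemma

Here an *even* sequence is one with $v(-i)=v(i)$. We write $T_i$ for the Chebyshev polynomial of the first kind, with $T_{-i}=T_i$.

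**Lattice pairs.** Fix $h>0$. For a finitely supported even sequence $v$, put $\hat v=\sum_iv(i)\cos(ihZ)$. This transform turns convolution into multiplication.

A *lattice weight* is a finitely supported even sequence $\nu\ge0$ on the odd integers with $\sum_i\nu(i)\cosh(hi)=1$. It defines a pair $P(i)=\nu(i)e^{-hi}$, $R(i)=\nu(i)e^{hi}$, for which

$$
W=\hat\nu^2,\qquad1-\sqrt{1-\theta}=\sum_i\nu(i)(\cosh(hi)-1). \tag{3}
$$

On sequences indexed by the odd integers, define

$$
(Lu)(i)=\frac{2\cosh(2h)\,u(i)-u(i+2)-u(i-2)}{2\sinh(2h)}.
$$

The operator $L$ is symmetric, annihilates $\cosh(hi)$, and maps $j\mapsto e^{-h|i-j|}$ to the indicator of $i$. Also $\mathbb E\cos(aZ)=e^{-|a|}$. So for finitely supported even $u$ and odd $i$,

$$
\sum_j(Lu)(j)\cosh(hj)=0,\qquad\mathbb E\big[\cos(ihZ)\,\widehat{Lu}\,\big]=\sum_j(Lu)(j)e^{-h|i-j|}=u(i). \tag{4}
$$

**Norms and constants.** Fix $n\ge1$ and put $K=8n$. For a sequence on one parity class of integers, let $\nabla v(i)=v(i+1)-v(i-1)$ and

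$$
[v]_r=\max_{0\le a\le r}K^a\sup|\nabla^av|\qquad(r=1,2).
$$

Let $[v]_r^{\rm loc}$ be the same quantity computed using only entries with $|i|\le K$.

Fix a smooth even function $\chi_0$ with values in $[0,1]$, equal to $1$ on $[-\frac14,\frac14]$ and to $0$ outside $(-\frac12,\frac12)$. Put $\chi(i)=\chi_0(i/K)$. The discrete product rule gives $[\chi v]_2\le C_\chi[v]_2^{\rm loc}$ for an absolute constant $C_\chi$. Choose an absolute $\xi\in(0,1/8]$ with

$$
2C_\chi(e^{50\xi}-1)\le1 .
$$

Assume $0<h\le\xi/K$, and put $A=\xi h/(3K)$.

**The base weight.** Let $b_0(i)=\xi K^{-3}$ for odd $|i|\le4n+1$, and zero elsewhere. Then $\|b_0\|_1\le\xi K^{-2}$. Let $\mu$ put mass $\frac12$ at each of $\pm1$. Define the lattice weight

$$
\nu^0=c_0\mu+b_0,\qquad c_0=\frac{1-\sum_ib_0(i)\cosh(hi)}{\cosh h}.
$$

Since $0\le1-c_0\le2\xi K^{-2}+h^2/2$, the sequence $b=\nu^0-\mu$ satisfies

$$
\|b\|_1\le\tfrac72\,\xi K^{-2}. \tag{5}
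$$

Using $2\cosh(2h)-2\le5h^2$ and $2\sinh(2h)\ge4h$, we also have

$$
[v]_2^{\rm loc}\le A\quad\Longrightarrow\quad|Lv(i)|\le\frac{6A}{4hK^2}=\tfrac12b_0(i)\quad\text{for odd }|i|\le4n+1. \tag{6}
$$

For a lattice weight $\nu$ and an odd polynomial $q$, set

$$
\Lambda_\nu(q)=\mathbb E\int_{\hat\nu^0}^{\hat\nu}q(x)\,dx .
$$

By (1) and (3),

$$
G_j(\nu^0)-G_j(\nu)=\Lambda_\nu(2jx^{2j-1}). \tag{7}
$$

**Lemma 2 (Realization).** *Let $\tau$ be a finitely supported even sequence on the odd integers with*

$$
[\tau]_1\le A,\qquad L\tau\ge-\tfrac12b_0,\qquad\|L\tau\|_1\le\xi K^{-2}.
$$

*Then there is a lattice weight $\nu$ with $|\nu-\nu^0-L\tau|\le\frac12b_0$ and*

$$
\Lambda_\nu(T_i)=\tau(i)\qquad(i=1,3,\dots,2n-1).
$$

**Step 1 (a family of weights).** Let $\mathcal Z$ be the set of even sequences $z$ on the odd integers that vanish for $|i|>4n$ and satisfy $[z]_2\le A$. It is a compact convex set in a finite-dimensional space. For $z\in\mathcal Z$, put

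$$
u=\tau+z,\qquad d=Lu,\qquad\nu=\nu^0+d .
$$

By (6), $|Lz|\le\frac12b_0$ everywhere. Hence $\nu\ge0$, and (4) shows that $\nu$ is a lattice weight. Together with (5), we obtain

$$
[u]_1\le2A,\qquad\|b\|_1+\|d\|_1\le5\xi K^{-2}. \tag{8}
$$

**Step 2 (expansion).** Put $X=\cos(hZ)$, so that $\hat\nu^0=X+\hat b$ and $T_i(X)=\cos(ihZ)$. Taylor's formula, a finite sum here, gives

$$
\Lambda_\nu(T_i)=\mathbb E\Big[\hat d\int_0^1T_i(X+\hat b+s\hat d)\,ds\Big]=\sum_{l\ge0}\frac1{l!}\,\mathbb E\big[T_i^{(l)}(X)\,\hat d\,\hat\beta_l\big],
$$

where $\beta_l=\int_0^1(b+sd)^{*l}\,ds$. By (4), the term $l=0$ equals $u(i)$. Call the sum of the remaining terms $\Psi_z(i)$.

The sequence $\beta_l$ is even and supported on integers congruent to $l$ modulo $2$. So (4) and (8) give, for $j\equiv l+1\pmod2$,

$$
\mathbb E\big[T_j(X)\,\hat d\,\hat\beta_l\big]=v_l(j),\qquad v_l=\beta_l*u,\qquad[v_l]_1\le2A\,(5\xi K^{-2})^l. \tag{9}
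$$

**Step 3 (transposed differentiation).** For an even sequence $v$ on one parity class, define a sequence $V$ on the other class by

$$
V(i)=\sum_{|j|<i}v(j)\quad(i\ge0),\qquad V(-i)=-V(i).
$$

Put $(\mathcal Dv)(i)=iV(i)$, which is again even. For $i\ge0$ we have $T_i'=i\sum_jT_j$, summed over $|j|<i$ with $j\equiv i-1\pmod2$. Thus a linear functional that takes each $T_j$ to $v(j)$ takes $T_i'$ to $(\mathcal Dv)(i)$. Iterating,

$$
\Psi_z=\sum_{l\ge1}\frac{\mathcal D^lv_l}{l!}.
$$

We have $\nabla V=2v$ and $|V(i)|\le|i|\max_{|j|<|i|}|v(j)|$. Direct calculation gives

$$
\nabla\mathcal Dv(j)=2jv(j)+V(j+1)+V(j-1),
$$

$$
\nabla^2\mathcal Dv(i)=2i\,\nabla v(i)+4v(i+1)+4v(i-1).
$$

Therefore $[\mathcal Dv]_2^{\rm loc}\le10K^2[v]_1^{\rm loc}$. Since $[\,\cdot\,]_1^{\rm loc}\le[\,\cdot\,]_2^{\rm loc}$, this bound iterates, and (9) yields

$$
[\Psi_z]_2^{\rm loc}\le2A\sum_{l\ge1}\frac{(50\xi)^l}{l!}=2A(e^{50\xi}-1).
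$$

**Step 4 (fixed point).** By the choice of $\xi$, the polynomial map $z\mapsto-\chi\Psi_z$ sends $\mathcal Z$ into itself. Brouwer's theorem gives a fixed point $z$. For odd $i<2n$ we have $\chi(i)=1$, so

$$
\Lambda_\nu(T_i)=\tau(i)+z(i)+\Psi_z(i)=\tau(i).
$$

Finally, $\nu-\nu^0-L\tau=Lz$, which was bounded in Step 1. ∎

## S3 Proofs

### S3.1 Proof of Proposition 1 (moment representation)

**Step 1 (identity).** Symmetrizing the rank error over the two responses gives

$$
1-G_1=\sum_{y,y'}\min\{P(y)R(y'),\,P(y')R(y)\}.
$$

For $a,b>0$,

$$
\min\{a,b\}=\sqrt{ab}\,e^{-|\log(a/b)|/2}=\sqrt{ab}\;\mathbb E\,e^{\mathrm iZ\log(a/b)/2}.
$$

Hence $1-G_1=\mathbb E|\phi(Z)|^2$. Passing to $m$ independent responses replaces $\phi$ by $\phi^m$, which proves (1).

**Step 2 (range of $W$).** The first inequality in (2) is $|\phi(t)|^2\le\phi(0)^2=1-\theta$. For the second, take $y,y'$ in the common support and write

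$$
\omega=\sqrt{P(y)R(y)P(y')R(y')},\qquad x=\tfrac12(\ell(y)-\ell(y')).
$$

Summing over these $y,y'$, we have $\sum\omega=1-\theta$ and $\sum\omega\cosh x=\sum R(y)P(y')\le1$. Therefore

$$
(1-\theta)-|\phi(t)|^2=\sum\omega\,(1-\cos tx)\le t^2\sum\omega\,(\cosh x-1)\le t^2\theta .
$$

**Step 3 (budget).** The target is $\mathbb EW^m\le2\delta$. By (2), $\mathbb EW^m\le e^{-m\theta}$, which gives the upper bound on $N$. If $\theta\le1/4$, restricting to $|Z|\le1$ gives

$$
\mathbb EW^m\ge\tfrac12(1-2\theta)^m\ge\tfrac12e^{-4m\theta}.
$$

So $N\ge\log(1/(4\delta))/(4\theta)\ge\log(1/\delta)/(12\theta)$. ∎

### S3.2 Proof of Corollary 1 (log-linear optimism)

By (1) and Cauchy–Schwarz, $f(m)=\log(1-\mathrm{AUROC}(m))$ is convex. So is the residual $r(m)=f(m)-\hat a+\hat Im$, which is orthogonal to affine functions on the fit points. Let $J$ be the last fit point.

Suppose $r(J)<0$. By convexity, the fit points with negative residual form a final segment, starting at some $j_0$. Then $\sum_j(j-j_0+\frac12)r(j)<0$, contradicting orthogonality. Hence $r(J)\ge0$.

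The fitted slope is a weighted average of chord slopes between fit points. Each of these is at most $f(m+1)-f(m)$ for $m\ge J$. So $r$ is nondecreasing from $J$ onward, and it increases strictly there if $f$ is strictly convex.

Equality in Cauchy–Schwarz requires $W$ to be almost surely constant on $\{W>0\}$. By continuity this means $|\phi|\equiv\phi(0)$, which forces $\ell$ to be constant on the common support. ∎

### S3.3 Proof of Theorem 1 (price of safety)

**Step 1 (safety).** Put $a=sn(n+2)\theta/3$. By Lemma 1 and (2), every pair consistent with the pilot satisfies

$$
\underline D_{n,s}\le D_{n,s}\le\mathbb E\min\{1,a(1+Z^2)\}\le\frac1\pi\int_{\mathbb R}\min\{t^{-2},a\}\,dt=\frac4\pi\sqrt a .
$$

Thus $\underline\theta\le\theta$, and Proposition 1 shows that the rule is safe.

**Step 2 (noise).** Let $n_*$ be the largest $n\le k$ with $80\eta\,6^n\le1$, or $n_*=1$ if no positive $n$ qualifies. Then $kn_*\asymp H$. For $n\le n_*$ and $ns\le k$, put

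$$
\Gamma=\mathbb E\min\{1,sn^2(1-W)\}.
$$

Lemma 1 gives $D_{n,s}\ge\Gamma/40$, and (1) gives $G_{sj}\le\Gamma$ for $j\le n$. If $n\ge2$, then

$$
\underline D_{n,s}\ge D_{n,s}-\eta\,6^n\,\Gamma\ge\Gamma/80 .
$$

If $n=1$, then $\underline D_{1,s}=G_s^-\ge D_{1,s}/2\ge\Gamma/80$ as well.

**Step 3 (choice of scale).** The available values of $\sigma=sn^2$ include

$$
1,\ 4,\ 9,\ \dots,\ n_*^2,\ 2n_*^2,\ \dots,\ \lfloor k/n_*\rfloor n_*^2 .
$$

Consecutive ratios are at most $4$, and the last value is at least $kn_*/2$. So some $\sigma$ lies in $[S/4,S]$, where $S=\min\{kn_*,1/\theta\}$. For this choice, (2) gives $\Gamma\ge\sigma\theta$. Since $sn(n+2)\le3\sigma$,

$$
\underline\theta\ge c\,\sigma\theta^2\ge c'\,\theta\min\{1,H\theta\}.
$$

This proves (a).

**Step 4 (lower bound).** If $t>c_1/H$, take any pair with $\theta=t$. A safe rule must return at least $N\ge c\,\mathcal N(t)$.

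Otherwise take the twins of Theorem 2, whose proof below does not use Theorem 1. The intervals $[(1-\eta)G_j^{\rm fast},(1+\eta)G_j^{\rm fast}]$ form a pilot of accuracy $\eta$ for the fast pair, and they contain the gains of the slow pair. A safe rule must therefore return at least

$$
N_{\rm slow}\asymp\frac{\log(1/\delta)}{Ht^2}\asymp\mathcal N(t).\qquad∎
$$

### S3.4 Proof of Theorem 2 (twin substitutes)

Use Section S2 with $n=H/k$ and $h=kt$. Taking $c_1=\xi/8$ ensures $h\le\xi/K$.

**Step 1 (a target invisible to the pilot).** Choose an odd integer $M$ with $1\le hM\le2$. Then $M\ge8K$. Put

$$
f(i)=\frac{\sinh\big(h(M-|i|)_+\big)}{\sinh(hM)},\qquad\tau=-r(1-\chi)f .
$$

As a function of a real variable, $f$ takes values in $[0,1]$, is $2h$-Lipschitz, and satisfies $f''=h^2f$ for $0<|i|<M$. The factor $1-\chi$ vanishes on $[-2n,2n]$. Since $h\le1/K$, both $[\tau]_1$ and $[\tau]_2^{\rm loc}$ are at most $C_1r$ for an absolute $C_1\ge1$. Take $r=A/C_1\asymp h/n$.

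By (6), $|L\tau|\le\frac12b_0$ on $|i|\le4n+1$. Outside this range, $L\tau$ vanishes except for

$$
L\tau(\pm M)=\frac{r}{2\sinh(hM)}>0 .
$$

Thus $\|L\tau\|_1\le\frac12\xi K^{-2}+r\le\xi K^{-2}$, and Lemma 2 supplies a lattice weight $\nu$. Since $\tau(i)=0$ for $|i|<2n$, (7) gives

$$
G_j(\nu)=G_j(\nu^0)\qquad(j\le n). \tag{10}
$$

**Step 2 (separations).** On $|i|\le4n+1$, both weights lie between $c_0\mu$ and $\mu+\frac32b_0$. These indices therefore contribute between $h^2/4$ and $2h^2$ to the sum in (3). For $\nu$, the atoms at $\pm M$ contribute a further $r\tanh(hM/2)\asymp h/n$. Since $h^2\le h/n$,

$$
\theta(\nu)\asymp h/n,\qquad\theta(\nu^0)\asymp h^2 . \tag{11}
$$

Both separations are below $1/4$, and both pairs have $|\ell|\le2hM\le4$. If $n=k$, these are the required fast and slow pairs.

**Step 3 (noisy pilots).** If $n<k$, then $e^{-n}\le\eta$. Put $p=n/(20k)$ and modify each pair as follows. Under either law, a query returns a blank with probability $1-p$, and two independent responses with probability $p$. The new pairs have $|\ell|\le8$.

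The old $\phi$ is real and the new one is $1-p+p\phi^2$. So each separation $\theta$ becomes $1-(1-p\theta)^2\asymp p\theta$. By (11), the new separations have order $h/k=t$ and $nh^2/k=Ht^2$.

By (1), the new gain at length $m$ is $\mathbb E\,G_Y$, where $Y\sim\mathrm{Bin}(2m,p)$, $G$ denotes the old gains, and $G_0=0$. The two old pairs share $G_1$, and each satisfies $G_1\le G_j\le jG_1$ for $j\ge1$. By (10), for $m\le k$ the new gains differ by at most

$$
G_1\,\mathbb E[Y;\,Y>n]=2mp\,G_1\,\mathbb P\big(\mathrm{Bin}(2m-1,p)\ge n\big)\le2mp\,G_1\,(e/10)^n .
$$

Each new gain is at least $G_1\mathbb P(Y\ge1)\ge2mp\,G_1/(1+2mp)$. The relative difference is therefore at most

$$
(1+n/10)(e/10)^n\le e^{-n}\le\eta .
$$

**Step 4 (one reference).** Let $(P_1,R_1)$ be the fast pair and $(P_0,R_0)$ the slow pair. Put

$$
P=P_1\otimes P_0,\qquad R_{\rm fast}=R_1\otimes P_0,\qquad R_{\rm slow}=P_1\otimes R_0 .
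$$

This preserves the likelihood ratios, gains and separations. ∎

### S3.5 Proof of Theorem 3 (realizable curves)

Use Section S2 with $n=m$ and $h=\xi/K$, and put $\lambda=A/(4K^2)\asymp m^{-4}$. Any even $\tau$ supported on odd $|i|<2m$ with $|\tau|\le\lambda$ has $[\tau]_2\le A$. By (6), it meets the hypotheses of Lemma 2.

**Part (a).** The inclusion $\mathcal A_m\subseteq\mathcal M_m$ is (1). Given probability laws $\pi,\pi'$ on $[0,1]$, define

$$
\Lambda^*(q)=\lambda\int\Big(\int_0^{\sqrt w}q(x)\,dx\Big)\,d(\pi-\pi')(w).
$$

For $q=T_i$ the inner integral has oscillation at most $1$, so $|\Lambda^*(T_i)|\le\lambda$. Apply Lemma 2 with $\tau(i)=\Lambda^*(T_i)$ for odd $|i|<2m$. Then $\Lambda_\nu=\Lambda^*$ on all odd polynomials of degree less than $2m$. By (7),

$$
1-G_j(\nu)=1-G_j(\nu^0)+\lambda\int w^j\,d(\pi-\pi')\qquad(j\le m).
$$

The base weight $\nu^0$ does not depend on $\pi,\pi'$, so this proves the first inclusion.

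**Part (b), upper bound.** Expanding $\cos^{2m}\vartheta$ gives

$$
w^m=\sum_{|j|\le m}4^{-m}\binom{2m}{m+j}\,T_{2j}(\sqrt w).
$$

Each $T_{2j}(\sqrt w)$ is a polynomial of degree $|j|$ in $w$, bounded by $1$ on $[0,1]$. The pilot determines the expectations of the terms with $|j|\le k$. Dropping the others changes $G_m$ by at most $B(k,m)$, and $\mathrm{AUROC}(m)$ by half as much.

**Part (b), lower bound.** Apply Lemma 2 with $\tau(i)=\lambda\mathbf 1\{|i|=2k+1\}$. By (7), the first $k$ gains of $\nu$ and $\nu^0$ agree. The coefficient of $T_{2k+1}$ in $x^{2m-1}$ is $4^{1-m}\binom{2m-1}{m+k}$. Hence

$$
G_m(\nu^0)-G_m(\nu)=4\lambda\,(m+k+1)\,4^{-m}\binom{2m}{m+k+1}\ge2\lambda B(k,m).
$$

The last step holds because $B(k,m)$ has fewer than $2m$ terms, none larger than $4^{-m}\binom{2m}{m+k+1}$. Any forecast of $\mathrm{AUROC}(m)$ therefore errs by at least $\lambda B(k,m)/2$ on one of the two pairs.

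Finally, when $\sqrt{m\log m}\ll k\ll m$, Stirling's formula gives $\log B(k,m)=-(1+o(1))k^2/m$, and this absorbs the factor $m^{-4}$. ∎

### S3.6 Proof of Proposition 2 (library score)

Put $p=1/(8k+8)$, and take $J=k+1$ in the first library and $J=3k+3$ in the second. On the responses $y\in\{0,1,J\}$, define

$$
P=(\tfrac12-p,\ \tfrac12,\ p),\qquad R=(\tfrac14,\ \tfrac34,\ 0),\qquad R'(y)=\frac{3P(y)e^{\lambda y}}{\mathbb E_Pe^{\lambda y}}-P(y)-R(y).
$$

Since $R\le\frac32P$, the vector $R'$ is a probability law for small $\lambda>0$. The score $\log\big((P+R+R')/P\big)$ equals $\lambda y$ plus a constant, so episodes are ranked by $\sum_iy_i$.

For $m\le k$, a $P$-episode containing $J$ outscores every $R$-episode, whichever value $J$ takes. The two pilots therefore agree.

The mean gap $\mathbb E_Ry-\mathbb E_Py=\frac14-pJ$ equals $\frac18$ in the first library and $-\frac18$ in the second. In both, $\mathrm{Var}_Py+\mathrm{Var}_Ry\le2(k+1)$. Chebyshev's inequality gives the two bounds. ∎
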